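# Data-Driven Inverse of Linear Systems: A Reduced Order of Excitation, Exact for Cyclic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much excitation is needed to recover the input of an unknown LTI plant from its output using a noise-free record. For a minimal plant of order $n$ with observability index $\ell$ and an $L$-delay inverse, Eun, Lee, and Shim recover $T_f$ inputs, given $T_p\ge\ell$ past samples, under persistent excitation of order $n+T_p+T_f+L$. We show that order $n+\mu+1$ determines the input of every trajectory uniquely among controllable models of order at most $n$. Here $\mu\le\ell$ is an index of the plant that does not increase with $T_p$, $T_f$, or $L$. If the state matrix is cyclic, no smaller order gives this guarantee. For generic plants with more outputs than inputs and $T_p,L\ge n$, the order is $n+1$, whereas guaranteed identification needs $n+\ell+1$. Given $n$, $\ell$, and a longer past, an algorithm that solves only linear equations attains the new order. It is applied to a disturbance observer.

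## I. Introduction

By the fundamental lemma [1], one sufficiently exciting record of a controllable linear system spans all its trajectories of a given length. Hankel matrices of data can therefore replace a model in simulation and control [2].

Eun, Lee, and Shim [3] used this fact for inversion. They consider a controllable and observable plant of order $n$ with an $L$-delay inverse, and a past window whose length $T_p$ is at least the observability index $\ell$. Their Theorem 2 recovers $T_f$ inputs from the past window and the next $T_f+L$ outputs, provided that the recorded input is persistently exciting (PE) of order $n+T_p+T_f+L$. This leads to the question of the present paper: *what is the least order of excitation that guarantees recovery of the input, by any method?*

Data-driven inversion is also studied in [4]–[7]. The estimator of [6] needs no initial inputs when the zeros are stable, but it keeps the excitation condition of [3]. The result of [7] concerns periodic signals.

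A lower order is obtained by identifying the plant first, for which order $n+\ell+1$ suffices [1], [8]. By [9], the term $n$ can be replaced by the degree of the minimal polynomial of the state matrix, which is no gain for cyclic plants. Exact data conditions and shortest experiments for identification are given in [8], [10], and the order in the fundamental lemma is shown to be necessary in [11]. Within the informativity framework [12], Stevens and Coulson [13] predict the responses to certain inputs from data that do not identify the plant.

We show that the input of *every* trajectory can be recoverable from data that do not identify the plant. Under the assumptions of [3] on the plant, order $n+\mu+1$ suffices, where $\mu\le\ell$ is defined in Section III. For cyclic plants this order is the least possible. If the plant is square, then $\mu=\ell$. For a generic plant with $m$ inputs and $p\ge m$ outputs, and for $T_p\ge n$, the least order is

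$$n+1+\max\Big\{0,\Big\lceil \frac{n-(p-m)(L+1)}{p}\Big\rceil\Big\}.$$

Thus, when $p>m$, delay lowers the excitation that is needed. Surplus outputs supply information missing from the record, as they do in blind channel identification [14]. No excitation is assumed of the input to be recovered.

Section II recalls facts on invertibility. Section III contains the main theorem, the evaluation of $\mu$, and an algorithm. Section IV treats disturbance observers, and Section V concludes.

## II. Review of Delayed Invertibility

The plant is

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k), \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $n,m\ge1$. Its transfer matrix is $G(z)=C(zI-A)^{-1}B+D$.

Let $\mathcal O_t=\operatorname{col}(C,CA,\dots,CA^t)$. Let $\mathcal T_t$ be the lower block triangular Toeplitz matrix with first block column $\operatorname{col}(D,CB,\dots,CA^{t-1}B)$. Both matrices are empty for $t=-1$, so that $\ker\mathcal O_{-1}=\mathbb R^n$. The observability index $\ell$ is the least $t$ with $\ker\mathcal O_{t-1}=0$.

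We denote by $\nu$ the degree of the minimal polynomial of $A$, and call the plant *cyclic* if $\nu=n$. Plants with distinct eigenvalues are cyclic, and so are all controllable single-input plants.

A signal $f$ that vanishes for all sufficiently negative $k$ is identified with the formal Laurent series $\sum_kf(k)z^{-k}$. It is a *power series* if it vanishes for $k<0$, and $f=O(z^{-j})$ means that it vanishes for $k<j$. The response of (1) from rest is $y=Gu$. Every finite trajectory of a controllable system is a segment of a response from rest.

**Definition 1** (see [15]). The system (1) has an *$L$-delay inverse* if $\hat GG=z^{-L}I_m$ for some proper rational $\hat G$.

**Theorem 1** (see [15]). *An $L$-delay inverse exists if and only if $\operatorname{rank}\mathcal T_L-\operatorname{rank}\mathcal T_{L-1}=m$. It exists for some $L$ if and only if $\operatorname{rank}G=m$, and it then exists for $L=n$.*

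The rank condition says that every vector in $\ker\mathcal T_L$ has zero first block. Equivalently, for every power series $\delta$,

$$G\delta=O(z^{-L-1})\quad\Longrightarrow\quad\delta(0)=0. \tag{2}$$

## III. Data-based Inversion with Reduced Excitation

From now on we make the assumptions of [3, Theorem 2], except the one on excitation.

**Assumption 1.** The plant is controllable, observable, and has an $L$-delay inverse. Moreover, $T_p\ge\ell$ and $T_f\ge1$.

Write $f_{[i,j]}=\operatorname{col}(f(i),\dots,f(j))$ and $w=(u,y)$. The *record* $w^d=(u^d,y^d)$ is a trajectory of the plant on $[0,T-1]$. The Hankel matrix $\mathcal H_t(w^d)$ has columns $w^d_{[k,k+t-1]}$, $0\le k\le T-t$, and $\mathcal H_t(u^d)$ is defined likewise.

**Definition 2** (see [1]). The input $u^d$ is *PE of order $t$* if $\mathcal H_t(u^d)$ has full row rank.

Let $J=[-T_p,T_f+L-1]$. The task is to find $u_{[0,T_f-1]}$ from $u_{[-T_p,-1]}$ and the output on $J$. Call a pair $(u,y)$ on $J$ *hidden* if

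$$y=0\ \text{ on }J,\qquad u_{[-T_p,-1]}=0,\qquad u_{[0,T_f-1]}\ne0 .$$

The plant has no hidden trajectory. Indeed, $T_p\ge\ell$ forces $x(0)=0$, and (2) then applies at the first nonzero input.

**Definition 3** (cf. [12]). A *candidate* is a controllable system of the form (1), of order at most $n$, that has the record as a trajectory. The record is *informative for inversion* if no difference between a trajectory of a candidate and a trajectory of the plant is hidden.

With an informative record, one may take any controllable model of least order that fits both the record and the measured signals. Every input with which this model explains the measurements has the true values on $[0,T_f-1]$. This rule does not need $n$ to be known. With any other record, no rule is correct for both the plant and all candidates.

To define the index $\mu$, we add a scalar input $e$ to the plant:

$$x(k+1)=Ax(k)+Bu(k)+be(k),\qquad y(k)=Cx(k)+Du(k)+de(k). \tag{3}$$

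A nonzero pair $(b,d)\in\mathbb R^n\times\mathbb R^p$ is called a *channel*. Its transfer function $h=C(zI-A)^{-1}b+d$ is nonzero by observability. Its *relative degree* is the integer $a$ with $h=h_az^{-a}+O(z^{-a-1})$ and $h_a\ne0$. For $s\ge0$, we have $a>s$ exactly when $d=0$ and $b\in\ker\mathcal O_{s-1}$. Hence the largest relative degree of a channel is $\ell$.

**Definition 4.** A channel is *masking* if (3) has a trajectory whose pair $(u,y)$ is hidden. The *masking index* $\mu=\mu(T_p,T_f,L)$ is the largest relative degree of a masking channel.

For $v\ne0$, the channel $(Bv,Dv)$ is masking, as one sees by taking $u=-ve$. Thus $\mu$ is well defined and $0\le\mu\le\ell$.

The first lemma shows that excitation of order greater than $n$ confines the error of each candidate to a single channel.

**Lemma 1.** *Let $u^d$ be PE of order $N=n+s+1$ with $s\ge0$, and let $G'\ne G$ be the transfer matrix of a candidate. Then $G'-G=h\kappa$, where $\kappa$ is a rational row vector and $h$ is the transfer function of a channel of relative degree greater than $s$.*

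*Proof.* Drive the candidate and the plant by the same input. Let $\mathcal Y_j\subset\mathbb R^{pj}$ be the space of output differences on $[0,j-1]$, over all inputs and all pairs of initial states. Put $r_j=\dim\mathcal Y_j$.

The linear map from the two initial states and $u_{[0,N-1]}$ onto $\mathcal Y_N$ has a domain of dimension at most $2n+mN$. Each length-$N$ window of the record gives a vector in its kernel, and the input parts of these vectors span $\mathbb R^{mN}$. Hence $r_N\le2n$.

The increment $r_{j+1}-r_j$ is the dimension of the space of last samples of those elements of $\mathcal Y_{j+1}$ whose first $j$ samples vanish. Deleting the first sample shows that the increments are nonincreasing. Since $r_N<2N$, they are at most one for $j\ge N-1$. Therefore

$$r_j\le 2n+j-N=n+j-s-1,\qquad j\ge N. \tag{4}$$

Let $\mathcal L$ be the column space of $G'-G$ over the field of Laurent series. Its elements are output differences from rest, so their samples on $[0,j-1]$ lie in $\mathcal Y_j$. By the Smith form over the ring of power series, $\mathcal L$ has a basis of power series with independent constant terms. It follows that $r_j\ge j\dim\mathcal L$, and (4) gives $\dim\mathcal L=1$.

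Let $v$ be a power series that spans $\mathcal L$ and has $v(0)\ne0$. As $f$ ranges over the scalar power series, the first $j$ samples of $vf$ form a $j$-dimensional subspace $\mathcal L_j\subset\mathcal Y_j$. For $j\ge N$, the space $\mathcal Y_j$ also contains the $n$-dimensional space $\operatorname{im}\mathcal O_{j-1}$. By (4), the space

$$\mathcal X_j=\{x:\mathcal O_{j-1}x\in\mathcal L_j\}$$

has dimension at least $n+j-r_j\ge s+1$. These spaces decrease with $j$, so their intersection $\mathcal X$ also has dimension at least $s+1$.

For $x\in\mathcal X$ we have $zC(zI-A)^{-1}x=vf_x$, with a unique power series $f_x$ that depends linearly on $x$. Choose a nonzero $b\in\mathcal X$ for which the first $s$ coefficients of $f_b$ vanish. The channel $(b,0)$ has relative degree greater than $s$, and its transfer function $h$ spans $\mathcal L$. Each column of $G'-G$ is thus a multiple of $h$, and the factor is rational because both vectors are. ∎

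Conversely, every channel produces a candidate. The perturbation used below is of the type employed in [8] to prove necessary conditions for identification. Here it must also preserve $L$-delay invertibility and admit a record with a prescribed order of excitation.

**Lemma 2.** *Let $(b,d)$ be a channel of relative degree $a$. Arbitrarily close to the plant there is a system $\Sigma'$ of order $n$, with $G'\ne G$, such that:*

1. *$\Sigma'$ is controllable, is observable with index $\ell$, and has an $L$-delay inverse.*
2. *For all large $T$, the plant and $\Sigma'$ share a trajectory of length $T$ whose input is PE of order $\nu+a$.*
3. *The pair $(u,y)$ of every trajectory of (3) on $J$ is the difference of a trajectory of $\Sigma'$ and a trajectory of the plant.*

*Proof.* Let $\chi$ be the minimal polynomial of $A$. By observability, $C\chi_1(A)\ne0$ for each of the finitely many proper monic divisors $\chi_1$ of $\chi$. Choose a small row vector $\alpha$ with $\alpha C\chi_1(A)\ne0$ for all of them, and put $\xi=\alpha C$. Then $\xi,\xi A,\dots,\xi A^{\nu-1}$ are independent.

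Take a small nonzero $\eta\in\mathbb R^{1\times m}$ and impose on (3) the law

$$e(k)=\xi x(k)+\eta u(k+a). \tag{5}$$

Put $A'=A+b\xi$ and

$$x'(k)=x(k)-\sum_{i=0}^{a-1}(A')^ib\eta\,u(k+a-1-i).$$

Since $CA^ib=0$ for $i\le a-2$, we have $(A')^ib=A^ib$ for $i\le a-1$. Substitution shows that (3) and (5) are equivalent to the system $\Sigma'$ with state $x'$ and matrices

$$A'=A+b\xi,\quad B'=B+(A')^ab\eta,\quad C'=C+d\xi,\quad D'=D+h_a\eta .$$

In particular $D'\ne D$, so $G'\ne G$.

*Item 1.* Controllability is preserved when $\alpha$ and $\eta$ are small. The pair $(C',A')=((I+d\alpha)C,\,A+b\alpha C)$ arises from $(C,A)$ by output injection and an invertible change of output. It therefore has the same spaces $\ker\mathcal O_j$.

Let $\mathcal E$ be the space of values $\delta(0)$ of the power series $\delta$ that satisfy $G\delta+he=O(z^{-L-1})$ for some Laurent series $e$. Given two such pairs, we may number them so that $e_2=fe_1$ with a power series $f$. Then $G(\delta_2-f\delta_1)=O(z^{-L-1})$, and (2) gives $\delta_2(0)=f(0)\delta_1(0)$. Thus $\dim\mathcal E\le1$. By avoiding at most one affine hyperplane, we can choose $\eta$ so that $D'$ is injective on $\mathcal E$.

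Now let a power series $\delta$ satisfy $G'\delta=O(z^{-L-1})$. Since $G'\delta=G\delta+he$ with $e$ given by (5), we have $\delta(0)\in\mathcal E$. Also $D'\delta(0)=0$, so $\delta(0)=0$. Hence $\Sigma'$ satisfies (2).

*Item 2.* Let $\sigma$ be the forward shift. The row

$$\rho(z)=\chi(z)\big(\xi(zI-A)^{-1}B+\eta z^a\big)$$

is a polynomial of degree $\nu+a$. Write $\rho=[f,0,\dots,0]V$ with $f$ a scalar polynomial and $V$ unimodular.

On $k\ge0$, choose a sequence $v_1$ whose annihilating polynomials are exactly the multiples of $f$. Choose $v_2,\dots,v_m$ that satisfy no nontrivial joint linear recurrence with constant coefficients. They exist because the Laurent series have infinite dimension over $\mathbb R(z)$. Put $u^d=V(\sigma)^{-1}v$, so that $\rho(\sigma)u^d=0$.

Suppose that $\theta(\sigma)u^d=0$ for a polynomial row $\theta$, and write $\theta V^{-1}=[\theta_1,\dots,\theta_m]$. Applying $f(\sigma)$ gives $\theta_2=\dots=\theta_m=0$, and then $f$ divides $\theta_1$. So $\theta$ is a polynomial multiple of $\rho$. The left kernels of $\mathcal H_{\nu+a}(u^d)$ therefore decrease to zero as $T$ grows, and $u^d$ is PE of order $\nu+a$ for all large $T$.

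Apply $u^d$ to the plant, and let $\varepsilon(k)=\xi x(k)+\eta u^d(k+a)$. Because $\chi(A)=0$, we have $\chi(\sigma)\varepsilon=\rho(\sigma)u^d=0$. By the choice of $\xi$, some $x(0)$ makes the first $\nu$ samples of $\varepsilon$ zero. Then $\varepsilon\equiv0$. This trajectory satisfies (3) and (5) with $e=0$, so it is also a trajectory of $\Sigma'$.

*Item 3.* Take a trajectory of (3) on $J$ with extra input $\bar e$. Since $\eta\ne0$, we can solve (5) recursively for $u(k+a)$. This gives a second trajectory of (3) that has $e=\bar e$ and obeys (5), and so belongs to $\Sigma'$. The second trajectory minus the first has $e=0$, and so belongs to the plant. ∎

The main result follows from these two lemmas.

**Theorem 2.** *Let Assumption 1 hold.*

1. *Every record whose input is PE of order $n+\mu+1$ is informative for inversion.*
2. *There are arbitrarily long records whose input is PE of order $\nu+\mu$ and which are not informative for inversion. This remains true if the candidates are restricted to systems arbitrarily close to the plant that have order $n$, observability index $\ell$, and an $L$-delay inverse.*

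*Consequently, for every cyclic plant, $n+\mu+1$ is the least order of excitation that guarantees informativity for inversion.*

*Proof.* 1) Let $(u',y')$ be a trajectory of a candidate on $J$, extended to a response from rest. If $G'=G$, it is a trajectory of the plant, and the plant has no hidden trajectory.

Otherwise, Lemma 1 with $s=\mu$ gives $y'=Gu'+h(\kappa u')$. Thus $(u',y')$ comes from a trajectory of (3) for a channel of relative degree greater than $\mu$. The same holds for its difference from any trajectory of the plant. This channel is not masking, so the difference is not hidden.

2) Apply Lemma 2 to a masking channel of relative degree $\mu$. Item 2 supplies the record, item 1 the properties of the candidate, and item 3 a hidden difference. ∎

Since $\mu\le\ell\le T_p$, we always have

$$n+\mu+1\ \le\ n+\ell+1\ \le\ n+T_p+T_f+L .$$

For a cyclic plant, the middle number is exactly the order that guarantees identification. It suffices by Lemma 1 with $s=\ell$, and order $n+\ell$ does not by Lemma 2 with $a=\ell$.

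If the plant is cyclic and $\mu<\ell$, the record of Lemma 2 with $a=\ell$ therefore determines the input of every trajectory without determining $G$. The Hankel equation of [3] cannot invert every trajectory from this record. Every linear combination of its windows satisfies $\xi x(k)+\eta u(k+\ell)=0$, and almost every trajectory of the plant violates this relation.

We next evaluate $\mu$.

**Lemma 3.** *A channel is masking if there are a power series $\delta$ and a Laurent series $e$ with*

$$G\delta+he=O(z^{-L-1}),\qquad\delta(0)\ne0. \tag{6}$$

*If $T_p\ge n$, the converse also holds.*

*Proof.* Given (6), apply $(\delta,e)$ to (3) from rest and delay all signals by $T_f-1$ steps. The resulting pair is hidden.

For the converse, shift a hidden trajectory so that its first nonzero input occurs at time $0$. Then $u=0$ on $[-n,-1]$ and $y=0$ on $[-n,L]$. Define

$$\mathcal W_0=\mathbb R^n,\qquad \mathcal W_{j+1}=\{Ax+be:\ x\in\mathcal W_j,\ e\in\mathbb R,\ Cx+de=0\}.$$

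These spaces decrease and become constant by $j=n$. Moreover, $x(0)\in\mathcal W_n$.

Put $\varphi(x)=C(zI-A)^{-1}x$. Each $x\in\mathcal W_n$ equals $Ax^-+be$ with $x^-\in\mathcal W_n$ and $Cx^-+de=0$. This gives $\varphi(x)=z\varphi(x^-)+he$. The image of $\varphi(\mathcal W_n)$ in $\mathbb R(z)^p/\mathbb R(z)h$ is therefore invariant under multiplication by $z^{-1}$. As it is finite dimensional over $\mathbb R$, it must be zero.

Thus the free response $z\varphi(x(0))$ is a rational multiple of $h$. The output from time $0$ is $z\varphi(x(0))+Gu+he$. Absorbing the first term into the last gives (6). ∎

Let $\lambda$ be the largest relative degree of a channel with $h\in G\,\mathbb R(z)^m$. It does not depend on the windows, and it equals $\ell$ when $p=m$. Below, *generic* means outside a proper algebraic subset of the space of system matrices.

**Theorem 3.** *Let Assumption 1 hold.*

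1. *The index $\mu$ is nonincreasing in each of $T_p$, $T_f$, and $L$, and $\lambda\le\mu\le\ell$.*
2. *For $T_p\ge n$, it is independent of $T_p$ and $T_f$. If also $L\ge n$, then $\mu=\lambda$.*
3. *Fix $p\ge m$, $T_p\ge n$, and $L$. For a generic plant, with $q=0$,*

$$\mu=\max\Big\{q,\ \Big\lceil\frac{n-(p-m)(L+1-q)}{p}\Big\rceil\Big\}. \tag{7}$$

*If $n\ge m$ and $L\ge1$, then (7) holds with $q=1$ for a plant that is generic among those with $D=0$.*

*Proof.* 1) A hidden pair remains hidden when it is restricted to the window for a smaller $T_p$ or $L$. When $T_f$ is reduced by one, we restrict it, after shifting it one step earlier if its first nonzero input occurs at $T_f-1$. This proves monotonicity.

If $h=G\omega$, choose $j$ so that $\delta=z^j\omega$ is a power series with $\delta(0)\ne0$. Then (6) holds with $e=-z^j$. Hence $\lambda\le\mu$.

2) The first statement follows from Lemma 3. Let $L\ge n$, and let a channel of relative degree $a\ge1$ satisfy (6). Then $he$ is a power series, and hence so is $z^{-a}e$. The matrix $[G,\ z^ah]$ has the order-$n$ realization

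$$\big(A,\ [B,\ A^ab],\ C,\ [D,\ CA^{a-1}b]\big).$$

If it had rank $m+1$, it would have an $n$-delay inverse by Theorem 1. Applying (2) to its input $(\delta,z^{-a}e)$ would give $\delta(0)=0$. Hence $h\in G\,\mathbb R(z)^m$, and $a\le\lambda$.

3) Let $\bar{\mathcal T}_j$ be the Toeplitz matrices of $z^qG$, and put $\bar L=L-q$. The constant term of $z^qG$ is $D$ or $CB$, and generically it has full column rank. The channels $(Bv,Dv)$ then show that $\mu\ge q$.

Consider a channel of relative degree $a>q$. In (6), $z^qe$ must equal $z^a$ times a power series with nonzero constant term. Dividing by this series shows that the channel is masking exactly when $b\in\mathcal Z(a,\bar L)$, where

$$\mathcal Z(a,j)=\{b\in\ker\mathcal O_{a-2}:\ \mathcal O_jA^{a-1}b\in\operatorname{im}\bar{\mathcal T}_j\},\qquad j\ge-1 .$$

We claim that generically

$$\dim\mathcal Z(a,j)=\max\{0,n-r(a,j)\},\qquad r(a,j)=p(a-1)+(p-m)(j+1).$$

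This amounts to full rank of $[\mathcal O_{a+j-1},\ \operatorname{col}(0,\bar{\mathcal T}_j)]$, so one example suffices.

Let $k_i=a-1$ for $i\le m$ and $k_i=a+j$ for $m<i\le p$. Choose $0\le n_i\le k_i$ with $\sum_i n_i=\min\{n,r(a,j)\}$. When $q=1$, we can also require $n_i\ge1$ for $i\le m$. Let $A$ be block diagonal with upper shift matrices of sizes $n_i$, completed by a zero block. Let the $i$-th row $c_i$ of $C$ select the first coordinate of block $i$, with $c_i=0$ if $n_i=0$. For $q=0$ take $B=0$ and $D=\operatorname{col}(I_m,0)$. For $q=1$ take $B=[c_1^T,\dots,c_m^T]$.

In both cases $z^qG=\operatorname{col}(I_m,0)$. Eliminating the unit columns of $\bar{\mathcal T}_j$ leaves the rows $c_iA^k$ with $k<k_i$. These have rank $\min\{n,r(a,j)\}$, which proves the claim. It is needed only for finitely many pairs $(a,j)$, since $a\le n$ for every channel.

The elements of $\mathcal Z(a,\bar L)$ with $CA^{a-1}b=0$ form $\mathcal Z(a+1,\bar L-1)$, and $r(a+1,\bar L-1)=r(a,\bar L)+m$. So a masking channel of relative degree exactly $a$ exists if and only if $r(a,\bar L)<n$. This gives (7). ∎

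Generic plants of both kinds are cyclic and have $\ell=\lceil n/p\rceil$. For them, Theorem 2 and (7) give the least order in closed form.

We now turn to computation. The rule stated after Definition 3 requires a search over models, but with a longer past it can be replaced by linear equations.

Let $T_f=1$, fix $s$ with $\mu\le s\le\ell$, and put

$$M=T_p+L+2\ell,\qquad I=[-T_p-\ell,\ L+\ell-1].$$

The interval $I$ has $M$ points. For a filter $c=(c_0,\dots,c_M)$ with $c_0=1$, write $(c*w)(k)=\sum_ic_iw(k-i)$. Given a depth $\tau\le\ell$ and a set $\Gamma$ of skipped windows, consider

$$\begin{aligned}\psi_{[k-\tau,k]}&=\mathcal H_{\tau+1}(w^d)\,g_k,&&k\in[-T_p,L+\ell]\setminus\Gamma,\\ \psi^u(k)&=(c*u)(k),&&k\in[-T_p,-1],\\ \psi^y(k)&=(c*y)(k),&&k\in[-T_p,L].\end{aligned} \tag{8}$$

These equations are linear in the unknowns $\psi=(\psi^u,\psi^y)$, $g_k$, and $c_1,\dots,c_M$. Joining overlapping windows is the weaving technique of [16], and online windows are also used as data in [13]. The filter linearizes the problem in the manner of Prony's method. The skipped windows make up for the missing excitation.

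**Algorithm 1: Input estimation with reduced excitation**

1. **Setup:** Take $n$, $\ell$, $s$, $T_p$, $L$, and the record.
2. **Input:** $u_{[-T_p-M,-1]}$ and $y_{[-T_p-M,L]}$.
3. For each $i\in I$, try to solve (8) with $\tau=\ell$ and $\Gamma=[i+s+1,\ i+\ell]$.
4. If $s<\ell$ and $n-\ell<\ell$, also try $\tau=n-\ell$ and $\Gamma=\emptyset$.
5. **Output:** $\hat u=\psi^u(0)-\sum_{i=1}^Mc_iu(-i)$, for any solution found.

Two lemmas are needed to show that a solution exists.

**Lemma 4.** *For any scalar sequence $e$ on $\mathbb Z$, there is a filter $c$ with $c_0=1$ and degree at most $M$ such that $c*e$ has at most one nonzero value on $I$.*

*Proof.* Write $I=[i_1,i_2]$. The conditions $\gamma*e=0$ on $I$ are $M$ homogeneous equations in $M+1$ coefficients, so they have a nonzero solution. After scaling, $\gamma=z^{-r}\gamma'$ with $\gamma'_0=1$ and $\deg\gamma'\le M-r$. The sequence $f=\gamma'*e$ vanishes on $[i_1-r,i_2-r]$.

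If $f$ vanishes on $I$, take $c=\gamma'$. Otherwise let $i$ be the first index after $i_2-r$ with $f(i)\ne0$. Let $\gamma''$ be the inverse of the power series $\sum_{k\ge0}f(i+k)z^{-k}/f(i)$, truncated at degree $i_2-i<r$. On $I$, the sequence $\gamma''*f$ involves only values of $f$ on $[i_1-r,i_2]$, and it vanishes except at $i$. Take $c=\gamma''*\gamma'$. ∎

Let $\mathcal F_j$ be the space of functionals

$$\theta[k]=\xi x(k)+\eta_0u(k)+\dots+\eta_ju(k+j)$$

on trajectories of the plant. By controllability, $\theta$ may be identified with the rational row $\xi(zI-A)^{-1}B+\sum_i\eta_iz^i$. Multiplication by $z$ maps $\mathcal F_j$ into $\mathcal F_{j+1}$, and $(z\theta)[k]=\theta[k+1]$.

Let $\mathcal K_j$ consist of those $\theta\in\mathcal F_j$ that vanish along the record for $0\le k\le T-1-j$. This is the left kernel of the matrix of recorded states and input windows. Hence, for any trajectory $w$ of the plant,

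$$\theta[k-j]=0\ \text{ for all }\theta\in\mathcal K_j\quad\Longrightarrow\quad w_{[k-j,k]}\in\operatorname{im}\mathcal H_{j+1}(w^d). \tag{9}$$

If $\theta\in\mathcal K_j$ and $f$ is a polynomial of degree at most $i$, then $f\theta\in\mathcal K_{j+i}$. If $u^d$ is PE of order $N$, an element of $\mathcal K_{N-1}$ is determined by its part $\xi$, so

$$\dim\mathcal K_{N-1}\le n. \tag{10}$$

**Lemma 5.** *Let $u^d$ be PE of order $N=n+s+1$, and suppose that $\mathcal K_\tau\ne0$ for $\tau=\min\{\ell,n-\ell\}$. Then there is a functional $\theta_*$ such that every element of $\mathcal K_\ell$ equals $f\theta_*$ for a polynomial $f$ of degree at most $\ell-s-1$.*

*Proof.* Fix a nonzero $\theta_2\in\mathcal K_\tau\subset\mathcal K_\ell$, and take any $\theta_1\in\mathcal K_\ell$. Consider the map

$$(\pi_1,\pi_2)\mapsto \pi_1\theta_1+\pi_2\theta_2\in\mathcal K_{N-1}$$

on polynomials with $\deg\pi_1<N-\ell$ and $\deg\pi_2<N-\tau$. By (10), its kernel has dimension at least $2N-\ell-\tau-n$. This number is positive because $\ell+\tau\le n$. Hence $\theta_1$ is a rational multiple of $\theta_2$.

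The $\mathbb R[z]$-module generated by $\mathcal K_\ell$ is thus finitely generated, torsion free, and of rank one. It therefore has a single generator $\theta_*$. The polynomials $f$ with $f\theta_*\in\mathcal K_\ell$ have no common root.

Write $\theta_2=f_2\theta_*$. By avoiding finitely many proper subspaces, choose $\theta_1=f_1\theta_*\in\mathcal K_\ell$ so that $f_1$ has the largest possible degree and is coprime to $f_2$. In the kernel above, $f_1$ divides $\pi_2$, and $\pi_2$ determines $\pi_1$. Therefore

$$N-\tau-\deg f_1\ \ge\ 2N-\ell-\tau-n,$$

which is $\deg f_1\le\ell-s-1$. ∎

**Theorem 4.** *Let Assumption 1 hold with $T_f=1$, and let $\mu\le s\le\ell$. For any record and any trajectory of the plant, every solution found by Algorithm 1 gives $\hat u=u(0)$. If $u^d$ is PE of order $n+s+1$, a solution is always found.*

*Proof.* The signal $c*w$ is a trajectory of the plant on $J$. For the first statement, it suffices to show that $\psi$ on $J$ comes from the plant, or from (3) with a channel of relative degree greater than $s$. Then $\psi-c*w$ is not hidden, so (8) gives $\psi^u(0)=(c*u)(0)$, that is, $\hat u=u(0)$.

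Consider step 3. Every imposed window is a trajectory of the plant. Consecutive windows overlap in $\ell$ samples, so their states agree and they join into one trajectory. If $\Gamma$ is empty or $i+s\notin[-T_p,L-1]$, one unbroken run of windows covers $J$.

Otherwise $\psi$ is a trajectory of the plant on each of $[-T_p-\ell,i+s]$ and $[i+1,L+\ell]$. Let $b$ be the second state minus the first at time $i+1$. The two pieces share $s$ samples, so $b\in\ker\mathcal O_{s-1}$. If $b=0$, they join. If not, $\psi$ comes from (3) with a unit pulse at time $i$ through the channel $(b,0)$, whose relative degree exceeds $s$.

Consider step 4, where $\tau=n-\ell<\ell$. The $\ell$ increments $\operatorname{rank}\mathcal O_j-\operatorname{rank}\mathcal O_{j-1}$, $0\le j<\ell$, are positive, nonincreasing, and sum to $n$. Those with $j\ge\tau$ equal one, since otherwise $n\ge\ell+\tau+1$. Hence $\dim\ker\mathcal O_{\tau-1}=\ell-\tau$. Take a channel $(b,0)$ of relative degree $\ell>s$. The vectors $b,Ab,\dots,A^{\ell-\tau-1}b$ lie in this kernel and have distinct relative degrees, so they form a basis of it.

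Let $x(k)$ be an initial state for the window of $\psi$ that starts at $k\in J$. Consecutive windows share $\tau$ samples, so

$$x(k+1)-Ax(k)-B\psi^u(k)\in\ker\mathcal O_{\tau-1}.$$

For $j<\ell$, a state jump $A^jb$ has the same effect on the output as a jump $b$ made $j$ steps earlier. Jumps that precede $J$ are absorbed into the initial state. By superposition, $\psi$ on $J$ comes from (3) with the channel $(b,0)$. This proves the first statement.

For the second statement, extend the true trajectory $w$ to all times, which is possible by controllability. If $\mathcal K_\ell=0$, then $\psi=w$ and $c=(1,0,\dots,0)$ solve step 3 by (9).

Suppose that $\mathcal K_\ell\ne0$. A nonzero element gives $n+s+1-\ell$ independent shifts in $\mathcal K_{n+s}$, so $s<\ell$ by (10). If $n-\ell<\ell$ and $\mathcal K_{n-\ell}=0$, the same $\psi$ and $c$ solve step 4.

In all other cases Lemma 5 applies. Let $e(k)=\theta_*[k]$ along $w$, and take $c$ from Lemma 4, so that $c*e$ vanishes on $I\setminus\{i\}$ for some $i\in I$. Put $\psi=c*w$. By (9) and Lemma 5, the window $\psi_{[k-\ell,k]}$ lies in $\operatorname{im}\mathcal H_{\ell+1}(w^d)$ whenever $c*e$ vanishes on $[k-\ell,k-s-1]$. This holds for every $k\in[-T_p,L+\ell]$ outside $[i+s+1,i+\ell]$. So step 3 has a solution. ∎

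Algorithm 1 solves at most $M+1$ linear systems of polynomial size. For $T_f>1$ it is applied recursively. With $T_p=n$ and $s=\mu(n,1,L)$, it uses $2n+L+2\ell$ past samples and, by Theorem 3, attains the smallest value of $n+\mu+1$ over all $T_p$ and $T_f$. It also succeeds on every record that satisfies the identification condition $\operatorname{rank}\mathcal H_{\ell+1}(w^d)=n+m(\ell+1)$, since then $\mathcal K_\ell=0$.

**Example 1.** Let

$$A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=I_2,\quad D=\begin{bmatrix}0\\1\end{bmatrix},$$

and $T_p=T_f=L=1$. Here $n=2$ and $\ell=1$. For a channel $(b,0)$, a hidden pair would satisfy

$$b_1e(-1)=0,\qquad u(0)+b_2e(-1)=0,\qquad u(0)+b_1e(0)=0 .$$

These equations force $u(0)=0$ whether or not $b_1=0$. Thus $\mu=0$, and order $3$ suffices. Guaranteed identification needs order $4$, and [3] asks for order $5$ with these windows.

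The input $u^d=(0,0,1,0,0)$ is PE of order $3$. Applied from rest, it makes $r=x_2-x_1=y_2-y_1-u$ vanish for $k=0,\dots,3$. The record is therefore also explained by every state matrix $A+b\,[-1,\ 1]$, $b\in\mathbb R^2$.

One can see directly why this family causes no ambiguity online. If $r(-1)=0$, all its members give $u(0)=y_2(0)-y_2(-1)$. If $r(-1)\ne0$, the measurement $y_1(0)=u(-1)$ excludes the members with $b_1\ne0$, and all the others give $u(0)=y_1(1)$.

**Example 2.** Consider a generic strictly proper plant with $n=12$, $m=1$, and $p=2$, so that $\ell=6$. The orders of excitation are as follows.

| Delay $L$ | 2 | 6 | 10 |
|---|---|---|---|
| [3], with its most favorable windows $T_p=6$, $T_f=1$ | 21 | 25 | 29 |
| Identification followed by inversion | 19 | 19 | 19 |
| Least order, for $T_p\ge12$ and any $T_f$ | 18 | 16 | 14 |

## IV. Application to Disturbance Observer

Algorithm 1 can serve as the inversion block in the disturbance observer of [3]. Let $D=0$, and let all signals be zero for $k<0$. The plant input is $u=v+\zeta$, where $\zeta$ is an unknown disturbance, $v=u_0-\hat\zeta$ is the applied control, and $u_0$ is the command.

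At time $k$, run Algorithm 1 with the time origin at $k-L$, using its earlier results as past inputs. Denote the result by $\hat u(k)$, and set

$$\hat\zeta(k)=\hat u(k)-v(k-L).$$

Suppose that the record is PE of order $n+s+1$ with $\mu\le s\le\ell$. Theorem 4 and induction on $k$ give $\hat u(k)=u(k-L)$. Hence $\hat\zeta(k)=\zeta(k-L)$ and

$$y=G\big[u_0+(1-z^{-L})\zeta\big].$$

This is the response obtained in [3], now from a record that need not identify $G$. For a generic strictly proper plant and $T_p\ge n$, (7) shows that order $n+2$ suffices as soon as $(p-m)L\ge n-p$. The delay thus sets a trade-off. A larger $L$ permits a less exciting experiment, but it increases the residual factor $|1-e^{-j\omega L}|$ at low frequencies.

## V. Conclusions

For minimal plants with an $L$-delay inverse and $T_p\ge\ell$, the order of excitation sufficient for data-driven inversion has been reduced from $n+T_p+T_f+L$ to $n+\mu+1$. For cyclic plants this order is exact, and it lies strictly below the order needed to guarantee identification whenever $\mu<\ell$. With $n$, $\ell$, and a longer past available, the input is computed from linear equations.

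For noncyclic plants, Theorem 2 only places the least order between $\nu+\mu+1$ and $n+\mu+1$. All results assume exact data and exact initialization. The effect of noise and the stability of the recursion remain to be studied.
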